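# ENTROPY, NOT THE RAREST NODE: OPTIMAL SAMPLING COMPLEXITY FOR FEDERATED GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated graph neural networks (GNNs) control the bias of neighbor sampling by keeping a running estimate of every node's embedding. The guarantee of CE-FedGNN needs order $p^{-2}\varepsilon^{-4}$ iterations to certify an $\varepsilon$-stationary point, where $p$ is the smallest probability of sampling any node. We ask which property of the sampler really determines this cost. For smooth message passing of fixed depth with black-box first-order access, we answer the question for every i.i.d. sampler of bounded size, up to a polylogarithmic rescaling of $\varepsilon$. Under ordinary neighbor sampling, the answer is a truncated form of $e^{H_{1/2}}\varepsilon^{-3}$, where $H_{1/2}$ is the Rényi entropy of order $1/2$ of the visited nodes. The best importance sampler changes the order to $2/3$. Our algorithm needs $O(\varepsilon^{-2})$ communication rounds. To our knowledge, the lower bound is new even for uniform sampling of $n$ nodes, where it equals $\tilde\Omega(n\varepsilon^{-3})$.

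## 1 INTRODUCTION

A GNN applies nonlinear maps to neighborhood averages, so gradients computed from a few sampled neighbors are biased. CE-FedGNN (Anonymous; see also Guo et al., 2026) addresses this by storing a moving average at each node and sharing the stored embeddings across clients. After $T$ iterations with averaging weight $\gamma$, its bound on the squared gradient norm contains

$$\frac{\gamma}{p}+\frac{1}{\gamma pT}\ \ge\ \frac{2}{p\sqrt T}.$$

A single dormant account can therefore make the guarantee for a whole transaction network vacuous.

This dependence looks too pessimistic, since a node that is rarely visited also has little influence on the objective. Yet many rare nodes can be influential together. Their biases need not cancel, and their stored embeddings age as the model moves. This leads to our question: *what should replace $p$?*

Let $\pi_l(v)$ be the influence of node $v$ at layer $l$, and let $p_l(v)$ be its sampling probability. Both are defined in Section 3.1. For $0<\varepsilon<1$, set

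$$\Phi(\tau)=\sum_{l=1}^L\sum_v\pi_l(v)\min\Big\{1,\frac1{\sqrt{\tau p_l(v)}}\Big\},\qquad \tau(\varepsilon)=\min\{\tau:\Phi(\tau)\le\varepsilon\}.\tag{1}$$

We show that the cost of training is $\tau(\varepsilon)/\varepsilon$, in the following sense.

- **An algorithm free of $p$.** We reach expected gradient norm $O(\varepsilon)$ with $O(\tau(\varepsilon)/\varepsilon)$ minibatches, $O(\varepsilon^{-2})$ communication rounds and $O(\varepsilon^{-3})$ exchanged embeddings. The last two bounds do not depend on the graph.
- **A lower bound for every sampler.** Every randomized streaming first-order method needs $\Omega(\tau(\lambda\varepsilon)/\varepsilon)$ minibatches, where $\lambda$ is polylogarithmic for bounded minibatch size. The bound holds for each sampling law separately.
- **Consequences for sampler design.** At high accuracy, nodes should be refreshed in proportion to $\pi^{2/3}$. When influence is uniform, no i.i.d. sampler removes the factor $n$ until its minibatches contain about $\varepsilon^{-2}$ edges.

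## 2 RELATED WORK

**Stored Embeddings.** Historical embeddings (Chen et al., 2018) and feature momentum (Yu et al., 2022) reduce sampling error in centralized GNNs. CE-FedGNN brings moving averages to coupled federated graphs, using $O(\varepsilon^{-3})$ rounds at fixed $p$. Guo et al. (2026) state the same dependence on $p$. We keep their way of splitting an edge's gradient between its two hosts.

**Coupled Compositional Optimization.** The closest upper bounds concern one layer of $n$ uniformly sampled inner averages. Moving averages give $O(n\varepsilon^{-4})$ samples (Wang & Yang, 2022), and MSVR gives $O(n\varepsilon^{-3})$ (Jiang et al., 2022). We treat any fixed depth and any sampling law, and show that the latter rate is optimal up to logarithms in our oracle model. Methods with growing inner batches avoid the factor $n$ (Hu et al., 2020), as do multilevel methods (Şen et al., 2026). They do not have bounded fan-out.

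Our estimator combines SPIDER differences and normalized steps (Fang et al., 2018), their nested form (Zhang & Xiao, 2021), and a binary-tree schedule (Asi et al., 2021; Arora et al., 2023). When $p_l=\pi_l$, the inner sum in (1) is the quantity that governs the $\ell_1$ error of an empirical distribution (Berend & Kontorovich, 2013).

**Lower Bounds.** Arjevani et al. (2023) prove an $\Omega(\varepsilon^{-3})$ bound under mean-squared smoothness, with no factor $n$. Wang & Yang (2025) give a bound of order $n\varepsilon^{-2}$ for a class of methods on convex coupled problems. We borrow the hidden chain of Carmon et al. (2020) and adapt the smoothed progress indicator of Arjevani et al. The new ingredient is a lock on each link of the chain, which only an accurate node embedding can open.

## 3 METHOD

### 3.1 PROBLEM STATEMENT

Let $A$ be a row-stochastic matrix on a finite node set. A random layer-$l$ edge with *head* $v$ is a triple $e=(v,u,\xi)$. Its *tail* $u$ has law $A(v,\cdot)$. Its attribute $\xi$ has a finitely supported law depending on $(l,v,u)$, which models parallel edges such as repeated transactions. Starting from $z^0=0$, define

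$$z^l_v(W)=\mathbb E_e\big[m^l_e(W,z^{l-1}_u(W))\big],\qquad F(W)=\mathbb E_s\big[\ell_s(W,z^L_v(W),z^L_{v'}(W))\big].\tag{2}$$

The *seed* $s$ is a random labeled edge with endpoints $v,v'$. Node tasks have $v=v'$.

For GraphSAGE-mean, $m^1_e$ is $W^{(1)}$ times the feature of $u$, and $m^l_e=W^{(l)}\phi(z)$ for $l>1$. Thus $z^l_v$ is the pre-activation that CE-FedGNN tracks.

**Assumption 3.1.** Every $m^l_e$ and $\ell_s$ is $C_0$-Lipschitz and has a $C_1$-Lipschitz derivative, jointly in its arguments. Moreover, $\|m^l_e\|\le C_H$ and $F(0)-\inf F\le\Delta$.

For the upper bound, these conditions are needed only on a convex set containing the iterates and the true and estimated embeddings. Constants in $O(\cdot)$ depend on $L,C_0,C_1,C_H,\Delta$.

A *probe* consists of a seed and, from each endpoint, an independent walk $v_L,\dots,v_0$ along random edges $e_l=(v_l,v_{l-1},\xi_l)$. The *influence* $\pi_l$ is the law of $v_l$, averaged over the two walks. In particular, $\pi_{l-1}=\pi_lA$.

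A *sampler of size $b$* produces i.i.d. minibatches, each with at most $b$ seeds and edges in total. We require the following.

1. Attributes are independent given the endpoints, with the laws used in (2).
2. A minibatch contains a probe. For each $l$, it also contains a marked layer-$l$ edge whose head has law $p_l$ and whose tail is drawn from $A$.
3. The expected number of layer-$l$ edges with head $v$ is at most $b\,p_l(v)$.

Ordinary neighbor sampling from one seed, with replacement and fixed fan-out, has $p_l=\pi_l$. Any distributions $p_l\ge\pi_l/2$ can be realized with $b=3L+2$, by adding one marked edge per layer to a probe. Since $p_l(v)\le1$, we always have $\tau(\varepsilon)\ge\varepsilon^{-2}$.

### 3.2 A SAMPLE-EFFICIENT ALGORITHM

We store a table $Z=(Z^l(v))$ of estimated embeddings, with $Z^0=0$. Along each walk of a probe $\omega$, let

$$\Gamma^0=0,\qquad \Gamma^l=\partial_Wm^l_{e_l}+\partial_zm^l_{e_l}\,\Gamma^{l-1},$$

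where the derivatives are evaluated at $(W,Z^{l-1}(v_{l-1}))$. Writing $\tilde\Gamma$ for the second walk, the stochastic gradient is

$$g(W,Z;\omega)=\nabla_W\ell_s+(\Gamma^L)^\top\nabla_z\ell_s+(\tilde\Gamma^L)^\top\nabla_{z'}\ell_s,\tag{3}$$

with the derivatives of $\ell_s$ evaluated at $(W,Z^L(v),Z^L(v'))$.

Each round corrects the table of an earlier round. Corrections over long intervals use large batches and reach rare nodes. Corrections over short intervals may miss those nodes, but little drift has accumulated by then. No update divides by a sampling probability.

**Algorithm 1.** The inputs are $\varepsilon$ and $\tau$. Let $K$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, and let $W_0=0$. For $t=0,\dots,K^2-1$:

1. If $K$ divides $t$, *reset*: put $r_t=1$ and omit every term below that involves $t'$. Otherwise let $2^j$ be the largest power of two dividing $t$, and put $t'=t-2^j$ and $r_t=2^j/K$.
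2. For $l=1,\dots,L$, take the marked layer-$l$ edges of $\lceil\tau r_t^{3/2}\rceil$ fresh minibatches. For every $v$, set
$$Z^l_t(v)=Z^l_{t'}(v)+\operatorname*{mean}_{e\text{ with head }v}\Big[m^l_e(W_t,Z^{l-1}_t(u))-m^l_e(W_{t'},Z^{l-1}_{t'}(u))\Big].\tag{4}$$
An empty mean is zero.
3. Take the probes of $\lceil K^2r_t^{3/2}\rceil$ fresh minibatches, and set
$$G_t=G_{t'}+\operatorname*{mean}_\omega\big[g(W_t,Z_t;\omega)-g(W_{t'},Z_{t'};\omega)\big].\tag{5}$$
4. Set $W_{t+1}=W_t-G_t/(K\|G_t\|)$, with $0/0=0$.

Output a uniformly random one of $W_0,\dots,W_{K^2-1}$.

The table is accurate once each node's error is weighted by its influence.

**Lemma 3.2.** *Under Assumption 3.1, every round satisfies*

$$\sum_{l,v}\pi_l(v)\,\mathbb E\|Z^l_t(v)-z^l_v(W_t)\|\le O(\Phi(\tau)).$$

**Remark.** We average norms rather than squared norms. Squaring would give a term $\pi_l(v)/(\tau p_l(v))$ for each frequently sampled node. When $p_l=\pi_l$, these terms simply count the nodes.

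**Lemma 3.3.** *Under Assumption 3.1, every round satisfies $\mathbb E\|G_t-\nabla F(W_t)\|\le O(\Phi(\tau)+\varepsilon)$.*

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 1 with $\tau=\tau(\varepsilon)$ outputs $\hat W$ with $\mathbb E\|\nabla F(\hat W)\|\le O(\varepsilon)$. It uses $O(\tau(\varepsilon)/\varepsilon)$ minibatches.*

*If neighborhoods are local and only seeds cross clients, it uses $O(\varepsilon^{-2})$ communication rounds and exchanges $O(\varepsilon^{-3})$ embeddings.*

**Remark.** The last hypothesis is the main setting of CE-FedGNN. We bound the first moment of the gradient norm, whereas that paper bounds the second. Either gives an $O(\varepsilon)$-stationary point with constant probability.

### 3.3 A MATCHING LOWER BOUND

A *streaming method with parameters $(B,Q)$* receives one minibatch per step and sees the identities of its nodes. In each step it may make $Q$ adaptive queries. A query selects a message or loss from one of the latest $B$ minibatches, and returns its value and derivative at any input. Attributes are observed only through these answers.

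The method may be randomized, may know $A$ and the sampler, and may remember all previous answers. Algorithm 1 has $B=1$ and $Q=O(L)$. Larger $B$ covers methods that process many independent seeds together.

**Theorem 3.5.** *There are absolute constants $C,C_0,C_1,C_H,\Delta$ with the following property. Fix $A$, the law of the seed endpoints, and the node-sampling rule of any sampler of size $b$. Let $Q\ge1$ and $0<\varepsilon\le1/2$, and put*

$$k=\lceil C\log(bQ\,\tau(\varepsilon))\rceil,\qquad \lambda=400L\sqrt b\,k^{3/2}.$$

*Suppose $\lambda\varepsilon<1$ and $B<\tau(\lambda\varepsilon)$. For every streaming method that uses at most*

$$\frac{\tau(\lambda\varepsilon)}{32\,\varepsilon}$$

*minibatches, there are attribute laws, messages and losses satisfying Assumption 3.1 on which its output has $\|\nabla F(\hat W)\|\ge2\varepsilon$ with probability at least $3/4$. The embeddings have dimension at most $2k$.*

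**Remark.** The hard objective has about $1/\varepsilon$ hidden coordinates. Each is revealed by evaluating a lock at an accurate embedding of some node. Moving along that coordinate replaces all the relevant embeddings with new unknown values. The method must therefore solve about $1/\varepsilon$ estimation problems in sequence, each taking about $\tau(\lambda\varepsilon)$ steps.

## 4 CONSEQUENCES

**Entropy.** Write $H_a(\pi)=(1-a)^{-1}\log\sum_v\pi(v)^a$. Dropping the truncation in (1) gives

$$\tau(\varepsilon)\le\varepsilon^{-2}\Big(\sum_{l,v}\frac{\pi_l(v)}{\sqrt{p_l(v)}}\Big)^2,$$

where nodes of zero influence are omitted. For a fixed sampler, equality holds at all sufficiently small $\varepsilon$.

If $p_l=\pi_l$, the sum over $v$ equals $e^{H_{1/2}(\pi_l)/2}$. For general $p_l$, Hölder's inequality bounds it below by $e^{H_{2/3}(\pi_l)/2}$, with equality when $p_l\propto\pi_l^{2/3}$. Mixing this law equally with $\pi_l$ gives a valid sampler and at most doubles the bound on $\tau$. Note that

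$$e^{H_{2/3}(\pi)}\le e^{H_{1/2}(\pi)}\le n\le 1/\min_v\pi(v).$$

**Examples.** Let $\pi_l=\pi$ at every layer, with $L$ and $b$ fixed. For $\pi(v)\propto v^{-a}$, splitting (1) at $v=\tau^{1/a}$ gives the following rates.

| Influence on $n$ nodes | Sampler | $p^{-2}\varepsilon^{-4}$ | Optimal cost |
|---|---|---|---|
| uniform | ordinary | $n^2\varepsilon^{-4}$ | $\tilde\Theta(n\varepsilon^{-3})$ |
| $v^{-a}$, $1<a<2$, $n\gg\varepsilon^{-1/(a-1)}$ | ordinary | $n^{2a}\varepsilon^{-4}$ | $\tilde\Theta(\varepsilon^{-(2a-1)/(a-1)})$ |
| $v^{-a}$, $a>2$ | ordinary | $n^{2a}\varepsilon^{-4}$ | $\tilde\Theta(\varepsilon^{-3})$ |
| $v^{-a}$, $a>3/2$ | $\pi^{2/3}$ mixture | not applicable | $\tilde\Theta(\varepsilon^{-3})$ |

**Fan-Out.** Suppose some $\pi_l$ is uniform on $n$ nodes. For any sampler, at least half of these nodes have $p_l(v)\le2/n$. Hence $\tau(\alpha)\ge n/(8\alpha^2)$ for $\alpha<1/2$. Theorem 3.5 then forces the total sampling budget $bT$ to be $\tilde\Omega(n\varepsilon^{-3})$ whenever $\lambda\varepsilon<1/2$.

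This covers every $b$ up to $\varepsilon^{-2}$ divided by logarithmic factors. For one layer, that threshold is sharp up to logarithms, because inner batches of order $\varepsilon^{-2}$ remove the dependence on $n$ (Hu et al., 2020).

**Number of Clients.** Splitting a fixed sampling law evenly among $N$ clients divides each client's expected work by $N$. Adding clients with new nodes behaves differently. For $N$ equally weighted disjoint copies of one law, $\Phi(\tau)$ becomes $\Phi(\tau/N)$. Thus $\tau(\varepsilon)$ grows by exactly $N$, and there is no linear speed-up.

## 5 LIMITATIONS

The lower bound uses black-box message functions and a large parameter dimension. It does not apply to every particular architecture. It also does not cover methods that choose nodes adaptively or replay old samples indefinitely. Constants in the upper bound may grow exponentially with depth. We report no experiments and make no privacy claim.

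## A ANALYSIS OF THE ALGORITHM

In this appendix, $C$ depends only on $L$ and the constants of Assumption 3.1. It may change between lines.

We first record two properties of (3). Suppose $Z=z(W)$. Given $v_{l-1}$, the matrix $\Gamma^{l-1}$ is independent of the seed and of the edges $e_L,\dots,e_l$. Differentiating (2) and inducting on $l$ gives $\mathbb E[\Gamma^l\mid v_l]=\partial_Wz^l_{v_l}(W)$. Therefore

$$\mathbb E_\omega\, g(W,z(W);\omega)=\nabla F(W).\tag{6}$$

Next, $g$ is a sum of $2L+1$ products of bounded Lipschitz factors. Hence $\|g\|\le C$ and

$$\|g(W,Z;\omega)-g(W',Z';\omega)\|\le C\|W-W'\|+C\sum\|Z^l(v_l)-Z'^l(v_l)\|,\tag{7}$$

where the sum runs over both walks. Each $z^l_v$ is $C$-Lipschitz by induction, so (6) and (7) show that $F$ is $C$-smooth.

### A.1 PROOF OF LEMMA 3.2

We claim that the bracket in (4) has norm at most $Cr_t$ for every possible edge. At a reset, this follows from $\|m^l_e\|\le C_H$. Otherwise $\|W_t-W_{t'}\|\le r_t$, and the bracket has norm at most

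$$C_0\Big(r_t+\max_u\|Z_t^{l-1}(u)-Z_{t'}^{l-1}(u)\|\Big).$$

A mean of such brackets obeys the same bound. Induction on $l$ proves the claim and also gives

$$\|Z^l_t(v)-Z^l_{t'}(v)\|\le Cr_t.\tag{8}$$

Fix $l$ and $v$, and define

$$U_t=Z^l_t(v)-\mathbb E_e\,m^l_e(W_t,Z^{l-1}_t(u)),$$

where $e$ is an independent edge with head $v$. Then $U_t-U_{t'}$ is the empirical mean of the bracket minus its true mean. At a reset, the same holds for $U_t$ itself.

Condition on everything preceding this batch. The number $n_v$ of marked edges with head $v$ is binomial, with mean $\mu\ge\tau r_t^{3/2}p_l(v)$. Given $n_v$, these edges are i.i.d. with the correct law. The conditional second moment of the increment is thus at most $Cr_t^2/\max\{n_v,1\}$, including when $n_v=0$. Also,

$$\mathbb E\frac1{\max\{n_v,1\}}\le\mathbb E\frac2{n_v+1}\le\frac2\mu.$$

Jensen's inequality gives

$$\mathbb E\|U_t-U_{t'}\|\le Cr_t\min\{1,\mu^{-1/2}\}\le Cr_t^{1/4}\min\{1,(\tau p_l(v))^{-1/2}\}.$$

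Follow $t,t',t'',\dots$ back to a reset. The corresponding values of $r$ are distinct powers of two, all at most one. Their fourth roots have bounded sum, so

$$\mathbb E\|U_t\|\le C\min\{1,(\tau p_l(v))^{-1/2}\}.$$

Finally,

$$\|Z^l_t(v)-z^l_v(W_t)\|\le\|U_t\|+C_0\sum_uA(v,u)\|Z^{l-1}_t(u)-z^{l-1}_u(W_t)\|.$$

Multiply by $\pi_l(v)$, sum over $v$, and use $\pi_lA=\pi_{l-1}$. Induction on $l$ completes the proof. ∎

### A.2 PROOF OF LEMMA 3.3

By (7), (8) and $\|g\|\le C$, the bracket in (5) has norm at most $Cr_t$. Its empirical mean differs from its true mean by at most $Cr_t^{1/4}/K$ in expected norm. Telescoping as above gives

$$\mathbb E\|G_t-\mathbb E_\omega g(W_t,Z_t;\omega)\|\le C/K.$$

By (6) and (7),

$$\|\mathbb E_\omega g(W_t,Z_t;\omega)-\nabla F(W_t)\|\le C\sum_{l,v}\pi_l(v)\|Z^l_t(v)-z^l_v(W_t)\|.$$

Lemma 3.2 bounds the expectation of the right side. ∎

### A.3 PROOF OF THEOREM 3.4

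For any vectors $a$ and $G$, we have $\langle a,G/\|G\|\rangle\ge\|a\|-2\|G-a\|$, also under our convention for $G=0$. Smoothness gives

$$F(W_{t+1})\le F(W_t)-\frac{\|\nabla F(W_t)\|}{K}+\frac{2\|G_t-\nabla F(W_t)\|}{K}+\frac C{K^2}.$$

Summing over the $K^2$ rounds and applying Lemma 3.3 yields $\mathbb E\|\nabla F(\hat W)\|\le\Delta/K+C\varepsilon\le C\varepsilon$.

In each block of $K$ rounds, at most $1/r$ rounds have $r_t=r$, for $r\in\{1,1/2,\dots,1/K\}$. Step 2 therefore uses at most

$$L\sum_r\frac{\tau r^{3/2}+1}{r}\le C(\tau+K)$$

minibatches per block. Similarly, Step 3 uses at most $CK^2$. There are $K$ blocks and $\tau\ge\varepsilon^{-2}$, so the total is $O(\tau/\varepsilon)$.

When neighborhoods are local, Step 2 needs no communication. For a probe whose seed crosses clients, the two hosts swap the entries of $Z_t^L$ and $Z_{t'}^L$ at its endpoints. Each host computes the term of (3) belonging to its own walk, and one adds $\nabla_W\ell_s$. The server sums the contributions. This takes $O(1)$ exchanges per round and at most four embeddings for each of the $O(K^3)$ probes. ∎

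## B ANALYSIS OF THE LOWER BOUND

In this appendix, $C$ denotes an absolute constant. We take the constant in the definition of $k$ large enough. Every function in the construction is infinitely differentiable.

### B.1 CHOOSING THE NODES

Let $\tau_*=\lceil\tau(\lambda\varepsilon)\rceil-1$. Then $\tau_*\ge\max\{1,B,\tau(\lambda\varepsilon)/2\}$ and $\Phi(\tau_*)>\lambda\varepsilon$. Some layer $l$ contributes more than $\alpha=\lambda\varepsilon/L$ to $\Phi(\tau_*)$. Fix that layer.

Put $I=\lceil\log_2(2/\alpha)\rceil$. Since $\alpha\ge\varepsilon$ and $\tau(\varepsilon)\ge\varepsilon^{-2}$, we have $I+1\le k$. For $0\le i\le I$, let $S_i=\{v:\tau_*p_l(v)\le4^i\}$. Every node satisfies

$$\min\{1,(\tau_*p_l(v))^{-1/2}\}\le\frac\alpha2+\sum_{i=0}^I2^{1-i}\mathbf 1[v\in S_i].$$

Averaging under $\pi_l$ shows that some $S=S_{i_*}$ has $\pi_l(S)\ge2^{i_*}\alpha/(4k)$. Define

$$\bar\varepsilon=8\varepsilon,\quad \delta=\frac{\bar\varepsilon}{\pi_l(S)},\quad J=\lceil1/\bar\varepsilon\rceil,\quad M=16bk\,4^{i_*},\quad T_*=J\tau_*.$$

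The choice of $\lambda$ gives

$$\bar\varepsilon\le\delta\le\frac{0.08}{2^{i_*}\sqrt{bk}},\qquad M\delta^2\le\frac18.\tag{9}$$

In particular, we may assume that $\delta$ is below any required absolute constant.

### B.2 THE HARD INSTANCE

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let

$$\rho(x)=\int_0^x\chi(|y|-1)\,dy,\qquad\beta(x)=\chi(4|x|-1).$$

Thus $\rho(x)=x$ on $[-1,1]$, $|\rho|\le2$, and $\rho'(x)=0$ for $|x|\ge2$. Also, $\beta(x)=1$ for $|x|\le1/4$ and $\beta(x)=0$ for $|x|\ge1/2$.

For $x\in\mathbb R^J$, put

$$y_j=\sum_{i\le j}\beta(x_i)^2,\qquad\theta_j(x)=\chi(y_{j-1})-\chi(y_j),\qquad y_0=0.$$

These weights smoothly select the first coordinate that is still near zero.

**Lemma B.1.** *If $\|c_j\|\le1$ for all $j$, then $\Theta(x)=\sum_j\theta_j(x)c_j$ has norm at most one. Its first two derivatives have operator norm at most $C$.*

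*Proof.* The weights are nonnegative and sum to at most one, which gives the first claim. For the second, pairing with a unit vector reduces to scalar $c_j$.

Regard $\Theta$ as a function of $a_i=\beta(x_i)^2$. A partial derivative of order $q\in\{1,2\}$ whose largest index is $i$ equals

$$-c_i\chi^{(q)}(y_i)+\sum_{j>i}c_j\big(\chi^{(q)}(y_{j-1})-\chi^{(q)}(y_j)\big).$$

Since $y_j$ is nondecreasing, this is bounded by the supremum norm plus the total variation of $\chi^{(q)}$. It vanishes if $y_i\ge1$.

Writing $a_i'=da_i/dx_i$, we have

$$\sum_{i:y_i<1}(a_i')^2\le C\sum_{i:y_i<1}a_i\le C.$$

This bounds the gradient in $x$. It also bounds the Frobenius norm of the matrix with entries $a_i'a_j'\,\partial_{a_i}\partial_{a_j}\Theta$. The rest of the Hessian is diagonal, with bounded entries $a_i''\,\partial_{a_i}\Theta$. ∎

**Hidden coordinates and keys.** The parameter $W$ has $J$ blocks of $D$ coordinates, with $D$ chosen at the end. Draw a uniform index $\iota_j$ in block $j$, and write $x_j=W_{\iota_j}$. For $v\in S$, draw $\sigma_{v,j}$ uniformly from $\{\pm1\}^k$. All these choices are independent.

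Fix unit vectors $w_1,\dots,w_J\in\mathbb R^k$ at pairwise distance at least one. They exist because $k\ge C\log J$, as is seen by choosing normalized random sign vectors. The keys are

$$\kappa_{v,j}=\delta\,(\sigma_{v,j}/\sqrt k,\ w_j)\in\mathbb R^{2k}.$$

**Messages.** A layer-$l$ edge with head $v\in S$ carries vectors $\xi_1,\dots,\xi_J\in\{\pm1\}^k$. Given the keys, their entries are independent, with $\mathbb E\xi_j=\delta\sigma_{v,j}$. We call $\xi_j$ the stage-$j$ coins of the edge. Its message is

$$\sum_j\theta_j(x)\,(\xi_j/\sqrt k,\ \delta w_j),\quad\text{with mean}\quad z_v(x)=\sum_j\theta_j(x)\kappa_{v,j}.\tag{10}$$

All other messages at layers $1,\dots,l$ are zero.

**Locks.** For $v\in S$, define

$$f_v(x,z)=-\delta^2\sum_j\rho(x_j/\delta)\,\chi\big(16\|z-\kappa_{v,j}\|^2/\delta^2\big).$$

Set $f_v=0$ for $v\notin S$. The $j$th term vanishes unless $\|z-\kappa_{v,j}\|<\delta/4$, and these balls are disjoint for different $j$. Hence $|f_v|\le2\delta^2$, $\|\nabla f_v\|\le C\delta$ and $\|\nabla^2f_v\|\le C$.

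The core objective is

$$F_0(x)=o(x)+\sum_{v\in S}\pi_l(v)f_v(x,z_v(x)),\qquad o(x)=-\bar\varepsilon\sum_j\big[\rho(x_j)-\delta\rho(x_j/\delta)\big].$$

The $j$th term of $o$ vanishes on $|x_j|\le\delta$. Since $\bar\varepsilon J\le2$ and $\bar\varepsilon\le\delta$, the function $o$ and its first two derivatives are bounded by $C$.

**Lemma B.2.** *If $|x_J|\le\delta$, then $\|\nabla F_0(x)\|\ge\bar\varepsilon/2$. For all $x$, both $|F_0(x)|$ and $|\langle x,\nabla F_0(x)\rangle|$ are at most $C$.*

*Proof.* Lemma B.1 gives $\|\partial_jz_v\|\le C\delta$. Differentiating $F_0$, we obtain

$$\partial_jF_0=-\bar\varepsilon\big[\rho'(x_j)-\rho'(x_j/\delta)\big]-\delta\rho'(x_j/\delta)\sum_{v\in S}\pi_l(v)\chi\Big(\frac{16\|z_v-\kappa_{v,j}\|^2}{\delta^2}\Big)+E_j.\tag{11}$$

Here $E_j$ is the contribution through the embeddings, and $|E_j|\le C\pi_l(S)\delta^2=C\bar\varepsilon\delta\le\bar\varepsilon/2$.

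Suppose $|x_J|\le\delta$, and let $j$ be the first index with $|x_j|<1/2$. Then $\rho'(x_j)=1$ and $y_{j-1}=0$. If $\rho'(x_j/\delta)=0$, the first two terms of (11) sum to $-\bar\varepsilon$.

Otherwise $|x_j|\le2\delta\le1/4$. Then $y_j=1$ and $\theta_j=1$, so $z_v=\kappa_{v,j}$ for every $v\in S$. Since $\delta\pi_l(S)=\bar\varepsilon$, the two terms again sum to $-\bar\varepsilon$. In both cases, $\partial_jF_0\le-\bar\varepsilon/2$.

The bound on $|F_0|$ follows from those on $o$ and $f_v$. Each partial derivative has size at most $C\bar\varepsilon$ and vanishes when $|x_j|\ge2$. Hence $|\langle x,\nabla F_0\rangle|\le CJ\bar\varepsilon\le C$. ∎

**Large queries.** We now make queries of very large norm uninformative. For $\Lambda\ge1$, set

$$\zeta_1(W)=\chi(\|W\|/\Lambda-2),\qquad\zeta_2(W)=\chi(\|W\|/\Lambda-3),$$

$$P(W)=\int_0^{\|W\|}\big[1-\chi(y/\Lambda-1)\big]\,dy.$$

Multiply the messages (10) by $\zeta_2$, and complete the network as follows.

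- If $l=L$, use the loss $P+\zeta_1\big[o+\tfrac12f_v(x,z)+\tfrac12f_{v'}(x,z')\big]$.
- If $l<L$, a layer-$(l+1)$ edge with tail $u$ sends $\zeta_1f_u(x,z)$. Higher layers send $\rho(z)$. Use the loss $P+\zeta_1o+(z+z')/2$.

Since $|f_u|\le1$, the map $\rho$ acts as the identity on the true embeddings above layer $l$. Also, $\zeta_2=1$ wherever $\zeta_1\ne0$. In both cases, therefore,

$$F=\zeta_1F_0+P.$$

The preceding bounds verify Assumption 3.1 with absolute constants.

By Lemma B.2, we can choose $\Lambda=C/\bar\varepsilon$ so that the radial derivative of $\zeta_1F_0$ has magnitude at most $\bar\varepsilon/4$ on $\|W\|\ge\Lambda$. We claim that

$$|x_J|\le\delta\ \text{ or }\ \|W\|\ge2\Lambda\quad\Longrightarrow\quad\|\nabla F(W)\|\ge\bar\varepsilon/4=2\varepsilon.\tag{12}$$

For $\|W\|\le\Lambda$, this follows from Lemma B.2. For $\Lambda\le\|W\|\le2\Lambda$, the gradients of $F$ and $F_0$ have the same component orthogonal to $W$. When $|x_J|\le\delta$, that component has norm at least $\bar\varepsilon/2-\bar\varepsilon/4$. For $\|W\|\ge2\Lambda$, the radial derivative of $F$ is at least $1-\bar\varepsilon/4$.

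### B.3 PROOF OF THEOREM 3.5

The method uses at most $T_*/2\le T_*-1$ steps. We count its output as one further query at step $T_*$, so there are at most $QT_*$ queries. Probabilities below include the random choice of the instance.

**Step 1: no node of $S$ is sampled too often.** Let $\mathcal E$ be the following event. In every window of at most $2\tau_*$ consecutive minibatches among the first $T_*$, every $v\in S$ is the head of at most $M$ layer-$l$ edges.

For one window and one node, the count divided by $b$ is a sum of independent variables in $[0,1]$. Its mean is at most $\mu_v=2\tau_*p_l(v)\le2\cdot4^{i_*}$. With $a=M/b$, the Chernoff bound gives failure probability at most

$$(e\mu_v/a)^a\le\mu_v2^{-k},$$

because $e\mu_v/a\le\min\{\mu_v,1/2\}$ and $a\ge k+1$. It suffices to consider the longest window starting at each step. Summing over these windows and over nodes gives

$$\Pr(\mathcal E^c)\le2\tau_*T_*2^{-k}.\tag{13}$$

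**Step 2: censored runs.** Say that a query *reaches stage $j$* if $\|W\|<4\Lambda$ and one of the following holds:

- $|x_j|>\delta$;
- it evaluates a function containing some $f_v$ at an argument with $\|z-\kappa_{v,j}\|<\delta/4$.

Let $t_j$ be the first step containing such a query, or $\infty$ if there is none. Put $t_0=1$.

Define *run $j$* using the same randomness as the real run. In all its functions, replace $x_j$ by zero and delete the $j$th term of every lock. Near $|x_j|\le\delta$, the function $\beta$ is constant. On that interval, the $j$th term of $o$ and its derivative vanish. Thus a query that does not reach stage $j$ receives the same answer in both runs. The runs agree up to and including the choice of the first query that reaches stage $j$.

Run $j$ does not depend on $\iota_j$. It depends on the signs $\sigma_{v,j}$ only through the stage-$j$ coins.

For $j>1$, those coins do not affect the answer to a query that fails to reach stage $j-1$. Indeed, such a query has either $\|W\|\ge4\Lambda$, where $\zeta_2$ and its derivative vanish, or $|x_{j-1}|\le\delta$. In the second case, $y_{j-1}\ge1$ and $\theta_j=0$ in a neighborhood of the query.

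Let $\tilde t$ be the first step at which run $j$ reaches stage $j-1$, with $\tilde t=1$ for $j=1$. It follows that $\tilde t$ is determined without the stage-$j$ signs or coins. Call a query of run $j$ *early* if it is made before step $\tilde t+\tau_*$. If $\tilde t=\infty$, all its queries are early.

**Step 3: early queries rarely reach stage $j$.** A vector of norm below $4\Lambda$ has at most $16\Lambda^2/\delta^2$ coordinates of magnitude above $\delta$. Since $\iota_j$ is independent of run $j$, the first way of reaching stage $j$ has total probability at most

$$\frac{16\Lambda^2QT_*}{\delta^2D}.\tag{14}$$

For the second way, condition on the nodes and edges of all minibatches, without their attributes, and assume that $\mathcal E$ holds. At most $2bT_*$ nodes occur in these minibatches, and only their locks can be queried.

Fix one such $v\in S$. Condition further on all randomness except $\sigma_{v,j}$ and the stage-$j$ coins on edges with head $v$. This fixes $\tilde t$. Since $B\le\tau_*$, early queries can depend on these coins only through a fixed window of at most $2\tau_*$ minibatches. The early queries are therefore a function of at most $M$ coin vectors.

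If $\|z-\kappa_{v,j}\|<\delta/4$, the signs of the first $k$ coordinates of $z$ disagree with $\sigma_{v,j}$ in fewer than $k/16$ places. This is because each disagreement contributes at least $\delta^2/k$ to the squared distance.

Consider the reference law under which $\sigma_{v,j}$ and these coins are independent and uniform. Under it, the early queries are independent of $\sigma_{v,j}$. By Hoeffding's inequality, the probability that one of them is this close to the key is at most

$$QT_*e^{-2k(7/16)^2}\le QT_*e^{-3k/8}.$$

The likelihood ratio of the true law to the reference law is a product of at most $kM$ factors $1+\delta\sigma\xi$, one for each coin entry. Its second moment under the reference law is at most $(1+\delta^2)^{kM}\le e^{k/8}$, by (9). Cauchy–Schwarz bounds the true probability by

$$\sqrt{QT_*}\,e^{-k/8}.\tag{15}$$

**Step 4: conclusion.** Combine (13)–(15) over all stages and all nodes that occur. The probability that, for some $j$, an early query of run $j$ reaches stage $j$ is at most

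$$2\tau_*T_*2^{-k}+2bJT_*\sqrt{QT_*}\,e^{-k/8}+\frac{16J\Lambda^2QT_*}{\delta^2D}.$$

Each of $J,\tau_*,T_*$ is at most $\tau(\varepsilon)^2$. Our choice of $k$ therefore makes the first two terms sum to at most $1/8$. Choose $D$ so that the last term is also at most $1/8$.

Outside this event, the real run agrees with run $j$ on all its early queries, for every $j$. Hence $t_{j-1}=\tilde t$ and $t_j\ge t_{j-1}+\tau_*$. It follows that $t_J\ge1+J\tau_*>T_*$.

The output thus fails to reach stage $J$, and (12) gives $\|\nabla F(\hat W)\|\ge2\varepsilon$. This happens with probability at least $3/4$. Averaging over the hidden indices and keys gives a fixed instance with the same guarantee. ∎
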